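# Limited-Precision Stochastic Rounding and Pairwise Summation in Random Order: Height-Free Bias and a Single-Rounding Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited-precision stochastic rounding (SR) draws only $r$ random bits per operation and is therefore biased. The known error bound for pairwise summation of $n$ numbers under this rounding grows with $\log_2 n$, and suggests that $r$ should grow too. We ask what the algorithm returns when $r$ and the precision $p$ stay fixed while $n$ increases. We assume that $p\ge 8$, that $r\ge2$, that $n$ is a power of two, and that there is no underflow or overflow. The inputs are either independent and identically distributed (i.i.d.) or an arbitrary vector in uniformly random order, with standard deviation $\sigma$. We prove that the bias of the computed mean is at most $16u_{p+r}\sigma$, where $u_k=2^{1-k}$, whatever the height of the tree. If the expected computed mean is nonzero and $\sigma$ stays bounded relative to it, the computed sum approaches *one* exact stochastic rounding of its own expectation, at the sharp rate $1/\log n$ in total variation. In particular, for positive inputs within a factor of three of one another, two random bits make the sum faithfully rounded with probability tending to one. We also apply the result to averages of repeated runs of Horner's algorithm.

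## 1 Introduction

Rounding errors are expected to accumulate as a computation gets longer. Stochastic rounding [1] slows this accumulation by making each error zero on average [2]. Hardware typically implements a limited-precision version, which uses $r$ random bits and has a relative bias of up to $u_{p+r}$ per operation [3, 4].

El Arar, Fasi, Filip, and Mikaitis [5] analysed pairwise summation under this rounding. Their probabilistic bound is proportional to
$$\sqrt{\log_2 n}\;u_p+\log_2(n)\,u_{p+r},$$
and balancing the two terms leads them to recommend $r\approx\frac12\log_2\log_2 n$. The first term was known for exact SR [6]. For unbiased rounding, Hallman and Ipsen [7] have a finer bound in terms of the partial sums, which gives a relative error of order $u_p$ on evenly spread positive data. Sao et al. [8] have an exact recurrence for the mean-square error. In their constant-coefficient model, with a dominant mean, the whole tree contributes twice the variance of the last addition. These two analyses assume unbiased rounding. None of these results says that the sum is *faithful*, that is, equal to one of the two floating-point neighbours of the exact sum.

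Here we keep $p\ge8$ and $r\ge2$ fixed and determine the distribution of the result for large $n=2^h$. The exponent range is unbounded. The inputs are i.i.d., or form an arbitrary vector that has been shuffled, and have mean $\mu$ and standard deviation $\sigma$. Write $s$ and $\hat s$ for the exact and the computed sum.

- The bias of $\hat s/n$ is at most $16u_{p+r}\min(\sigma,20\sigma^2/|\mu|)$, with no factor $\log_2n$ (Theorem 2).
- Let $\mu\neq0$ and $L_0=h-2.05\log_2\max\{1,\sigma/(u_p|\mu|)\}\ge1$. The total variation distance between $\hat s$ and a single exact stochastic rounding of $s$ is
$$O\big(1/L_0+2^{-r}\min(\sigma/|\mu|,\sigma^2/\mu^2)\big)$$
(Theorem 3 and Corollary 1). The second term is absent for positive inputs within a factor $2^r-1$ of one another.
- For inputs in one binade, one random bit suffices, and the bound has an explicit and asymptotically sharp constant (Theorem 1 and Proposition 1).

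No unbiased algorithm with floating-point output can do better than one stochastic rounding of $s$. The limit has two causes. Additions of comparable numbers fit in $p+2$ digits, so they are unbiased. Moreover, partial averages on opposite sides of a floating-point number annihilate each other's deviations, and SR does not restore them.

The closest related phenomenon is quantized consensus, where a finite network repeatedly averages values on a uniform grid and settles on one or two levels [9, 10, 11]. Our setting has a nonuniform grid and a biased rounding, and each value is used only once. The rate $1/h$ is the mean-field rate of two-species annihilation [12]. Our treatment of shuffled data follows the comparison ideas of Hoeffding [13] and Shao [14].

## 2 Stochastic rounding

Let $\mathbb F$ consist of zero and the binary floating-point numbers with $p\ge8$ digits and unbounded exponent. Unless stated otherwise $r\ge2$, and $r=\infty$ stands for exact SR. We write
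$$u=u_p\le2^{-7},\qquad v=u_{p+r}=2^{-r}u\le 2^{-9}.$$
The letters $C$ and $\eta$ denote positive absolute constants, and constants in $O(\cdot)$ are absolute.

A *cell* is the closed interval between two consecutive elements of $\mathbb F$. The lengths of adjacent cells differ by at most a factor of 2, and
$$u|z|/2\le|J|\le u|z|\quad\text{for every cell } J \text{ and } z\in J. \tag{1}$$

**Definition 1.** If $z$ lies in the cell $[A,B]$, then $\mathrm{SR}_p(z)$ equals $B$ with probability $(z-A)/(B-A)$ and $A$ otherwise, and $\mathrm{SR}_p(0)=0$. Limited-precision SR is $\mathrm{SR}_{p,r}(z)=\mathrm{SR}_p(\mathrm{fl}_{p+r}(z))$, where $\mathrm{fl}_{p+r}$ truncates to $p+r$ digits. Different operations use independent random bits.

The number $\mathrm{fl}_{p+r}(z)$ lies in the cell of $z$, within $v|z|$ of $z$, and $|\mathrm{SR}_{p,r}(z)-z|\le u|z|$. The rounding commutes with negation and with scaling by 2. If it is driven by a fixed uniform variate, it is nondecreasing in $z$. Our upper bounds use only these properties and the fact that $\mathrm{fl}_{p+r}$ fixes numbers with $p+r$ digits. They therefore also hold when $\mathrm{fl}_{p+r}$ rounds to nearest, as in the variants of [4].

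For a function $\phi$, put $\tilde\phi(z)=\mathbb E\,\phi(\mathrm{SR}_p(z))$. This is the piecewise linear interpolant of $\phi$ on $\mathbb F$, so it is convex when $\phi$ is. For convex $\phi$ and $\mathbb F$-valued $Y$, Jensen's inequality gives $\mathbb E\phi(Y)\ge\tilde\phi(\mathbb EY)$. Thus $\mathrm{SR}_p(s)$ minimises every convex loss among unbiased $\mathbb F$-valued approximations of $s$.

The first lemma locates the bias.

**Lemma 1.** *Let $x,y\in\mathbb F$ and $z=(x+y)/2$. If $|x+y|\le2^r\min(|x|,|y|)$, then $\mathrm{fl}_{p+r}(z)=z$. If $\mathrm{fl}_{p+r}(z)\ne z$, then $|z|<|x-y|$, and $\max(|x-\nu|,|y-\nu|)>\nu/2$ for every $\nu>0$.*

*Proof.* For the first claim we may assume $2^e\le\min(|x|,|y|)<2^{e+1}$. Then $x+y$ is a multiple of $2^{e+1-p}$ of magnitude less than $2^{e+1+r}$, so it has at most $p+r$ digits.

If $\mathrm{fl}_{p+r}(z)\neq z$, it follows that $|x+y|>4\min(|x|,|y|)$. Hence $|x-y|\ge|x+y|-2\min(|x|,|y|)>|z|$, and $x,y$ cannot both lie in $[\nu/2,3\nu/2]$. ∎

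The second lemma describes the annihilation.

**Lemma 2.** *Let $c,x,y\in\mathbb F$, $z=(x+y)/2$, and $M(x,y)=\min\{(c-x)_+,(y-c)_+\}$. Then*
$$\mathbb E(c-\mathrm{SR}_p(z))_+=\tfrac12\big[(c-x)_++(c-y)_+-M(x,y)-M(y,x)\big]. \tag{2}$$
*For $\phi(w)=(w-c)_+^2$,*
$$\tilde\phi(z)\le\tfrac12\phi(x)\big(1-\tfrac14\mathbf 1_{y<c}\big)+\tfrac12\phi(y)\big(1-\tfrac14\mathbf 1_{x<c}\big). \tag{3}$$
*The mirror images of these statements also hold.*

*Proof.* The function $(c-w)_+$ is its own interpolant, so the left side of (2) is $(c-z)_+$. The identity follows by considering the signs of $x-c$ and $y-c$.

Inequality (3) follows from the convexity of $\tilde\phi$ unless $x$ and $y$ lie on opposite sides of $c$. So let $y<c<x$ and $t=x-c$. We must show that $\tilde\phi(z)\le3t^2/8$. We have $z-c<t/2$, so the claim is clear if $z\le c$ or $z\in\mathbb F$. Otherwise $z$ lies in a cell $J\subseteq[c,x]$.

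If $J=[c,x]$, then $c-y\ge t/2$, so $\tilde\phi(z)=t(z-c)\le t^2/4$. If not, $[c,x]$ also contains a cell adjacent to $J$, so $|J|\le2t/3$ and
$$\tilde\phi(z)\le(z-c)^2+|J|^2/4\le13t^2/36<3t^2/8.\qquad∎$$

We write $d_{\rm TV}$ for the total variation distance between laws.

**Lemma 3.** *Let a cell $J$ and its two neighbours have length at least $\gamma$. Let $Y$ be $\mathbb F$-valued, let $z\in\mathbb R$, and put $\tau=\mathbb E\operatorname{dist}(Y,J)$ and $\Delta=|\mathbb EY-z|$. Then $d_{\rm TV}(Y,\mathrm{SR}_p(z))\le(4\tau+3\Delta)/\gamma$.*

*Proof.* We have $\tau':=\mathbb E\operatorname{dist}(\mathrm{SR}_p(z),J)=\operatorname{dist}(z,J)\le\tau+\Delta$. Projecting $Y$ onto $J$ changes it with probability at most $\tau/\gamma$ and changes its mean by at most $\tau$. The same holds for $\mathrm{SR}_p(z)$ with $\tau'$.

The two projected laws live on the endpoints of $J$, so their distance is the difference of their means divided by $|J|$. The total is at most $(2\tau+2\tau'+\Delta)/\gamma$. ∎

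## 3 Pairwise summation

Let $n=2^h$ and $s=a_1+\dots+a_n$, and let $\hat s$ be computed on the complete binary tree with $\mathrm{SR}_{p,r}$. Throughout, the inputs follow one of two models.

- **(I)** They are i.i.d., with values in $\mathbb F$ and finite variance.
- **(P)** They are the entries of an arbitrary vector in $\mathbb F^n$, in uniformly random order.

Let $\mu$ and $\sigma^2$ be the mean and variance of $a_1$. In model (P) we have $s=n\mu$, and the only randomness is that of the algorithm. A vector of any other length is covered by padding it with zeros *before* shuffling; $\mu$ and $\sigma$ then refer to the padded vector.

Let $Y_j$ be the computed sum of the first $2^j$ inputs, divided by $2^j$. Let $Y_j'$ be the same quantity for the next $2^j$ inputs. Then
$$Y_{j+1}=\mathrm{SR}_{p,r}(Z_j),\qquad Z_j=(Y_j+Y_j')/2,\qquad Y_h=\hat s/n .$$
Write $\mu_j$ and $\sigma_j$ for the mean and standard deviation of $Y_j$, and put
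$$b_j=\mathbb E|\mathrm{fl}_{p+r}(Z_j)-Z_j|.$$
Thus $|\mu_{j+1}-\mu_j|\le b_j$.

The pair $(Y_j,Y_j')$ is exchangeable, and
$$\mathbb E[\phi(Y_j)\psi(Y_j')]\le\mathbb E\phi(Y_j)\,\mathbb E\psi(Y_j') \tag{4}$$
whenever $\phi$ and $\psi$ are both nondecreasing or both nonincreasing. If one is nondecreasing and the other nonincreasing, the inequality is reversed.

In model (I) this is independence. In model (P) we use the theorem of Joag-Dev and Proschan [15] that a random permutation is negatively associated: coordinatewise nondecreasing functions of disjoint sets of its entries have nonpositive covariance. Given the inputs, $Y_j$ and $Y'_j$ are independent. For nondecreasing $\phi$ and $\psi$, the conditional expectations of $\phi(Y_j)$ and $\psi(Y_j')$ are functions of that kind, because rounding is monotone. This gives (4).

### 3.1 Inputs in one binade

In the simplest case all constants are explicit.

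**Theorem 1.** *Let $r\ge1$, and let all inputs lie in $[2^e,2^{e+1}]$. Put $g=2^eu$ and $\delta=\operatorname{dist}(\mu,\mathbb F)/g$. Let $k\ge0$ be the least integer with $2^k\ge4\sigma^2/g^2$. If $h\ge k$, then*
$$d_{\rm TV}\big(\hat s,\mathrm{SR}_p(n\mu)\big)\le\min\Big\{\frac2{h-k+4},\ \frac12(1-\delta)^{h-k}\Big\}.$$

*Proof.* Every $Y_j$ stays in the binade, and every $Z_j$ has at most $p+1$ digits. Hence $b_j=0$.

Let $[A,A+g]$ be a cell of the binade containing $\mu$. The integer $K_j=(Y_j-A)/g$ has a mean $q\in[0,1]$ that does not depend on $j$, and $\delta=\min(q,1-q)$. Put
$$W_j=\mathbb E[K_j(K_j-1)]=\operatorname{Var}K_j-q(1-q).$$
Let $\mathcal E$ be the event $K_h\notin\{0,1\}$. We have
$$q-\mathbb P(K_h=1)=\mathbb E[K_h;\mathcal E],\qquad 1-q-\mathbb P(K_h=0)=\mathbb E[1-K_h;\mathcal E].$$
Each of these two numbers is at most $W_h$, and so is their sum $\mathbb P(\mathcal E)$. The distance in the theorem is the sum of their positive parts, so it is at most $W_h$.

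Consider model (I), and let $\pi_j$ be the probability that $K_j$ is odd. The rounding adds variance $1/4$ exactly when $K_j+K_j'$ is odd. Therefore
$$W_{j+1}=\tfrac12W_j+\tfrac12\big[\pi_j(1-\pi_j)-q(1-q)\big].$$
Every integer $K$ satisfies $|\mathbf 1_{K\text{ odd}}-K|\le K(K-1)$, so $\Delta_j:=|\pi_j-q|\le W_j$. The bracket is at most $(1-2\delta)\Delta_j-\Delta_j^2$. This yields three inequalities:
$$W_{j+1}\le\tfrac12W_j+\tfrac18,\qquad W_{j+1}\le(1-\delta)W_j,\qquad W_{j+1}\le W_j-\tfrac12W_j^2\ \text{ if }W_j\le\tfrac12 .$$
The first gives $W_k\le2^{-k}\sigma^2/g^2+1/4\le1/2$. The second then gives the geometric bound. The third gives $1/W_{j+1}\ge1/W_j+1/2$ for $j\ge k$, unless $W_{j+1}=0$, and hence the other bound.

For model (P), we show by induction that, for every convex $\phi$, $\mathbb E\phi(Y_j)$ is at most its value in model (I) with the same law of $a_1$. By (4),
$$\mathbb E(Y_j+Y_j'-t)_+=\int\mathbb P(Y_j>w,\ Y_j'>t-w)\,dw$$
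does not decrease if $Y_j$ and $Y_j'$ are made independent. The mean of their sum is unchanged, so the same holds for every convex function of the sum, in particular for $\tilde\phi(Z_j)$. Now apply the induction hypothesis to each of the two independent arguments in turn. Since $W_h$ is the expectation of a convex function of $Y_h$, the theorem follows. ∎

**Remark 1.** Take bfloat16 ($p=8$), $r=1$, $n=2^{24}$, and any vector with entries in $[1,2]$, shuffled. Then $k\le14$. The sum is faithful with probability at least $6/7$, and at least $1-2^{-11}$ if $s$ is a midpoint. For these parameters, the bias term alone in the bound of [5] is at least $12u|s|$.

### 3.2 The bias

We return to general inputs, of either sign. By (4), $Z_j$ has standard deviation at most $\sigma_j/\sqrt2$. Using $|Y_{j+1}-Z_j|\le u|Z_j|$ and Lemma 1, we get
$$\sigma_{j+1}\le\theta\sigma_j+u|\mu_j|,\qquad b_j\le v\,\mathbb E|Y_j-Y_j'|\le2v\sigma_j, \tag{5}$$
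where $\theta=(1+u)/\sqrt2<0.7127$.

These estimates alone would leave a bias that grows with $h$, because $\sigma_j$ need not tend to zero. The next lemma removes that growth. Put $\rho=7/8$.

**Lemma 4.** *Suppose that $\nu:=\mu_k>0$ and $\sigma_k\le\nu/20$. Let $I$ be the largest interval with endpoints in $\mathbb F$ that is contained in $[3\nu/4,5\nu/4]$. For $k\le j<h$ and $c\in\mathbb F\cap I$,*
$$b_j\le32v\rho^{j-k}\sigma_k^2/\nu, \tag{6}$$
$$\mathbb E(Y_{j+1}-c)_+^2\le\big(1-\tfrac14\mathbb P(Y_j<c)\big)\,\mathbb E(Y_j-c)_+^2+49v\rho^{j-k}\sigma_k^2 . \tag{7}$$
*The mirror image of (7), for $(c-Y_j)_+^2$ and $\mathbb P(Y_j>c)$, also holds.*

*Proof.* Write $I=[c_1,c_2]$. By (1), $I\supseteq[0.76\nu,1.24\nu]$. Let
$$f(w)=\operatorname{dist}(w,I)^2=(w-c_2)_+^2+(c_1-w)_+^2,\qquad F_j=\mathbb Ef(Y_j).$$
Then $F_k\le\sigma_k^2$.

Suppose that $x,y\in\mathbb F$ and that $z=(x+y)/2$ is changed by $\mathrm{fl}_{p+r}$. Put $t=\max(|x-\nu|,|y-\nu|)$. Lemma 1 gives $t>\nu/2$ and $|z|<2t$. The farther of $x$ and $y$ is at distance at least $t-\nu/4>t/2$ from $I$, so $t^2\le4(f(x)+f(y))$. Also
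$$|\mathrm{fl}_{p+r}(z)-z|\le2vt\le4vt^2/\nu.$$
Taking expectations gives
$$b_j\le32vF_j/\nu. \tag{8}$$

Let $\phi$ be any of $f$, $(\cdot-c)_+^2$, and $(c-\cdot)_+^2$. On the cell of such a $z$,
$$|\phi'(w)|\le2(|w-\nu|+\nu/4)\le(3+4u)t,$$
and the slope of $\tilde\phi$ obeys the same bound. Thus $\mathrm{fl}_{p+r}$ changes $\tilde\phi(z)$ by at most $(6+8u)vt^2$, and
$$\mathbb E\phi(Y_{j+1})\le\mathbb E\tilde\phi(Z_j)+49vF_j. \tag{9}$$
By (3) and (4), for $\phi=(\cdot-c)_+^2$,
$$\mathbb E\tilde\phi(Z_j)\le\big(1-\tfrac14\mathbb P(Y_j<c)\big)\mathbb E\phi(Y_j), \tag{10}$$
and the mirror image holds too.

In view of (8)–(10), it remains to show that $F_j\le\rho^{j-k}\sigma_k^2$. We prove this by induction, together with $|\mu_j-\nu|\le\nu/100$ and $\sigma_j\le\nu/20$. Assume all three up to level $j$.

Chebyshev's inequality gives $\mathbb P(c_1<Y_j<c_2)\ge1-(0.05/0.23)^2>0.95$. Apply (9) to $f$, and (10) or its mirror image to the two terms of $f$. This gives
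$$F_{j+1}\le(1-0.95/4+49v)F_j\le\rho F_j.$$
By (8), $|\mu_{j+1}-\nu|\le256v\sigma_k^2/\nu\le\nu/800$. By (5), $\sigma_{j+1}\le\theta\nu/20+1.01u\nu\le\nu/20$. This completes the induction. ∎

**Theorem 2.** *Let $\omega=\min(\sigma,20\sigma^2/|\mu|)$, with $\omega=\sigma$ if $\mu=0$. For every $h$,*
$$\frac{|\mathbb E(\hat s-s)|}n\le\sum_{j<h}b_j\le16u_{p+r}\,\omega, \tag{11}$$
$$\frac{\mathbb E|\hat s-s|}n\le u_p|\mu|+u_p\sigma\sqrt h\,n^{-0.48}+17u_{p+r}\,\omega. \tag{12}$$

*Proof.* We first show that, for every $j$,
$$\sum_{l=j}^{h-1}b_l\le16v\sigma_j. \tag{13}$$
Let $k\ge j$ be the first level with $\sigma_k\le|\mu_k|/20$, and let $k=h$ if there is none. For $j\le l<k$, (5) gives $\sigma_{l+1}\le(\theta+20u)\sigma_l\le\rho\sigma_l$. These levels contribute at most $16v\sigma_j(1-\rho^{k-j})$.

If $k=h$ or $\mu_k=0$, nothing more is contributed. Otherwise we may assume $\mu_k>0$ by symmetry. By (6), the remaining levels contribute at most
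$$256v\sigma_k^2/\mu_k\le16v\sigma_k\le16v\rho^{k-j}\sigma_j.$$
This proves (13).

If $\sigma\ge|\mu|/20$, then $\omega=\sigma$ and (11) is the case $j=0$. Otherwise Lemma 4 applies with $k=0$ and gives $\sum b_j\le256v\sigma^2/|\mu|\le16v\omega$.

Put $m=\mu_h$. By (13), $|\mu_j-m|\le16v\sigma_j$. Substituting in (5) gives $\sigma_{j+1}\le\lambda\sigma_j+u|m|$ with $\lambda=0.713$. Therefore
$$\sigma_j\le\lambda^j\sigma+3.5u|m|,\qquad\text{where }\lambda^{2.05}\le\tfrac12. \tag{14}$$

The error $\hat s-s$ is the sum of the errors made by $\mathrm{fl}_{p+r}$ and those made by $\mathrm{SR}_p$. The first sum has expected magnitude at most $n\sum b_j$. The second is a martingale. By (1), its second moment is at most
$$\tfrac14u^2n\sum_{j<h}2^{j+1}\,\mathbb EZ_j^2 .$$
By (13) and (14),
$$(\mathbb EZ_j^2)^{1/2}\le|m|+0.74\sigma_j\le1.03|m|+0.74\lambda^j\sigma.$$
Since $2\lambda^2>1$, Minkowski's inequality bounds the root mean square of the martingale by $nu(|m|+\sqrt h\,\lambda^h\sigma)$. Finally, $|m|\le|\mu|+16v\omega$ and $\lambda^h\le n^{-0.48}$, which gives (12). ∎

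**Remark 2.** For shuffled data with $\sigma/|\mu|$ bounded, two random bits give an expected relative error of order $u_p$ for every $n$. If $\sigma\ge|\mu|$, the two main terms of (12) balance at $r=\log_2(\sigma/|\mu|)+O(1)$. In random order, the number of bits needed is thus controlled by the spread of the data, whatever the chain length.

### 3.3 The distribution of the result

**Theorem 3.** *Suppose that $m=\mathbb E\hat s/n\ne0$, and let $J$ be a cell containing $m$. Put*
$$g=u_p|m|,\qquad\delta=\operatorname{dist}(m,\mathbb F)/g,\qquad L=h-2.05\log_2\max(1,\sigma/g).$$
*If $L\ge1$, then*
$$\mathbb E\operatorname{dist}(\hat s/n,J)\le Cg\,\frac{e^{-\eta\delta L}}L,\qquad d_{\rm TV}\big(\hat s,\mathrm{SR}_p(\mathbb E\hat s)\big)\le C\,\frac{e^{-\eta\delta L}}L .$$

*Proof.* The second bound follows from the first by Lemma 3 with $\gamma=g/4$. To prove the first, assume $m>0$ by symmetry. Put $k=\lceil h-L\rceil$ and $N=h-k=\lfloor L\rfloor$.

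*Step 1: the top $N$ levels are concentrated.* For $j\ge k$, (14) and (13) give
$$\sigma_j\le4.5g,\qquad|\mu_j-m|\le0.15g.$$
In particular $\sigma_k\le\mu_k/20$, so Lemma 4 applies. By (6), both $b_j$ and $|\mu_j-m|$ are $O(g\rho^{j-k})$.

*Step 2: only three values survive.* Let $c$ be an endpoint of $J$ nearest to $m$. Let $c^-<c<c^+$ be its neighbours in $\mathbb F$, and put $\ell^\pm=|c^\pm-c|$. By (1), $0.49g\le\ell^\pm\le1.01g$, and both $c^\pm$ lie in the interval $I$ of Lemma 4.

We have $c^+-m\ge\ell^+/2$ and $m-c^-\ge\ell^-/2$. So $\mu_j$ lies between $c^-$ and $c^+$, at distance at least $0.09g$ from each. Cantelli's inequality then bounds $\mathbb P(Y_j<c^+)$ and $\mathbb P(Y_j>c^-)$ below by an absolute positive constant.

Apply (7) at $c^+$ and its mirror image at $c^-$. For an absolute constant $\rho_1\in(\rho,1)$, we obtain
$$\mathbb E\operatorname{dist}(Y_j,[c^-,c^+])^2=O(g^2\rho_1^{j-k}).$$
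This distance is either zero or at least $0.24g$. Hence
$$\mathbb E\operatorname{dist}(Y_j,[c^-,c^+])=O(\varepsilon_j),\qquad\varepsilon_j:=g\rho_1^{j-k}. \tag{15}$$

*Step 3: the outer values annihilate.* Suppose that $J=[c,c^+]$, so that $m=c+\delta g$. The other case is the mirror image. Put $D_j=\mathbb E(c-Y_j)_+$, which is $O(g)$. By (15),
$$\mathbb E\operatorname{dist}(Y_h,J)\le D_h+O(\varepsilon_h).$$
Since $\mathbb E(Y_j-c)_+=D_j+\mu_j-c$, (15) also gives
$$\ell^-\,\mathbb P(Y_j<c)=D_j+O(\varepsilon_j),\qquad\ell^+\,\mathbb P(Y_j>c)=D_j+\delta g+O(\varepsilon_j). \tag{16}$$
By (2) and exchangeability,
$$D_{j+1}=D_j-\mathbb EM(Y_j,Y_j')+O(b_j). \tag{17}$$
On the event $Y_j<c<Y_j'$ we have $M\ge\min(\ell^-,\ell^+)$. By (4), this event has probability at least $\mathbb P(Y_j<c)\,\mathbb P(Y_j>c)$.

Put $\ell=\max(\ell^-,\ell^+)$ and $y_i=D_{k+i}/\ell$. Combining (16) and (17), we get
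$$y_{i+1}\le y_i-y_i^2-\tfrac12\delta y_i+C\rho_1^i,\qquad0\le i<N. \tag{18}$$

*Step 4: solving the recurrence.* We may assume $N\ge12$, since $y_N=O(1)$. With the constant $C$ of (18), let
$$T_i=C\rho_1^i/(1-\rho_1),\qquad w_i=y_i+T_i.$$
Then $w_{i+1}\le w_i-y_i^2-\delta y_i/2$, so $w_i$ is positive and nonincreasing.

If $y_i\le T_i$ for some $i\in[N/3,N]$, then $y_N\le w_i\le2T_i=O(\rho_1^{N/3})$.

Otherwise $y_i\ge w_i/2$ throughout that range, and
$$w_{i+1}\le w_i-w_i^2/4-\delta w_i/4 .$$
Over the middle third of the indices, $1/w_i$ increases by at least $1/4$ per step. Over the last third, $w_i$ is multiplied by at most $1-\delta/4$ per step. Hence $y_N=O(N^{-1}e^{-\delta N/12})$.

As $\delta\le1/2$ and $N\ge L/2$, both cases give $D_h+\varepsilon_h\le Cge^{-\eta\delta L}/L$. ∎

We can now compare $\hat s$ with the exact sum. Write $\hat s\mid a$ for the law of $\hat s$ given the ordered inputs.

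**Corollary 1.** *Let $\mu\ne0$ and $L_0=h-2.05\log_2\max\{1,\sigma/(u_p|\mu|)\}\ge1$. Then*
$$\mathbb E\,d_{\rm TV}\big(\hat s\mid a,\ \mathrm{SR}_p(s)\big)\le C\Big(\frac1{L_0}+2^{-r}\min\Big\{\frac\sigma{|\mu|},\frac{\sigma^2}{\mu^2}\Big\}\Big).$$
*The same quantity bounds the probability that $\hat s$ is not faithful. The second term can be omitted if all inputs lie in $[\alpha,(2^r-1)\alpha]$ for some $\alpha>0$.*

*Proof.* Put $\beta=\sum_jb_j/(u|\mu|)$. By (11), it suffices to prove the bound $C(1/L_0+\beta)$. We may assume $\beta\le1$ and $L_0\ge2$. Then $|m-\mu|\le u|\mu|$ and $L\ge L_0/2$.

Apply Lemma 3 conditionally on the inputs, with $Y=Y_h$, $z=s/n$, and the cell $J$ of Theorem 3. The expectation of $\tau$ is $O(g/L)$, and that of $\Delta$ is at most $\sum b_j$. This gives the bound.

For the last claim, every $Y_j$ lies between the smallest and the largest possible input. So Lemma 1 gives $\beta=0$. ∎

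**Remark 3.** In model (I) with fixed $p$ and $r$, (11) shows that $\mu_j$ converges to a limit $\mu_*$ with $|\mu_*-\mu|\le16u_{p+r}\omega$. If $\mu_*\ne0$, Theorem 3 shows that $\hat s/n\to\mathrm{SR}_p(\mu_*)$ in total variation. In the limit, the only effect of the finite $r$ is to move the number that is rounded. If $\operatorname{dist}(\mu,\mathbb F)>16u_{p+r}\omega$, then Theorem 3 and Chebyshev's inequality for $s/n$ show that $\hat s$ is faithful except with a probability that decays as a power of $n$.

**Remark 4.** Theorem 3 needs $n$ to exceed roughly $(\sigma/(u_p|m|))^2$. For data with $\sigma\approx|\mu|$, such sizes occur in bfloat16 and binary16, but not in binary64. The constant $C$ produced by our proof is large, so the theorem is an asymptotic statement. Theorems 1 and 2 can be used at finite sizes.

The rate $1/h$ is exact, with a universal constant.

**Proposition 1.** *In model (I), let the inputs be nonconstant with $\mu\in\mathbb F\setminus\{0\}$. Assume that $r=\infty$, or that the inputs lie in $[\alpha,(2^r-1)\alpha]$ for some $\alpha>0$. As $h\to\infty$,*
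$$h\,\mathbb P(\hat s\ne n\mu)\to\begin{cases}3,&\text{if }|\mu|\text{ is a power of two},\\2,&\text{otherwise.}\end{cases}$$

*Proof.* Here $b_j=0$ and $m=c=\mu$. In the proof of Theorem 3, $k$ does not depend on $h$. So (15)–(17) hold for all $j\ge k$, and $D_j\to0$.

Since $M(x,y)\le(c-x)_+\mathbf 1_{y>c}$, we have $D_{j+1}\ge D_j\,\mathbb P(Y_j\le c)$ for every $j$. Thus $D_j>0$ and $D_{j+1}/D_j\to1$. It follows that $\varepsilon_j=o(D_j^2)$.

By (15) and independence,
$$\mathbb EM=\min(\ell^-,\ell^+)\,\mathbb P(Y_j<c)\,\mathbb P(Y_j>c)+O(\varepsilon_j).$$
Hence $D_{j+1}=D_j-D_j^2/\ell+o(D_j^2)$, and $jD_j\to\ell$. By (16), $j\,\mathbb P(Y_j\ne c)\to\ell/\ell^-+\ell/\ell^+$, which is the stated limit. ∎

In particular, the constant 2 in Theorem 1 cannot be lowered.

## 4 Horner's algorithm

The experiments on Horner's algorithm in [5] report the average of several runs. We show that such an average can be formed in the working precision itself and still approach a single rounding of the exact value.

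Let $P(x)=\sum_{i=0}^d\alpha_ix^i\ne0$, with $d\ge1$ and $x,\alpha_i\in\mathbb F$. Let $\kappa=\sum_i|\alpha_ix^i|/|P(x)|$ be the condition number.

**Theorem 4.** *Assume $du_p^2\le1$ and $\epsilon:=2^{-r}d\kappa\le1$. Run Horner's algorithm $n=2^h$ times independently with $\mathrm{SR}_{p,r}$, and let $\hat s$ be the pairwise sum of the results, also computed with $\mathrm{SR}_{p,r}$. If $L_1=h-2.05\log_2(\kappa\sqrt d)\ge1$, then*
$$d_{\rm TV}\big(\hat s/n,\ \mathrm{SR}_p(P(x))\big)\le C(1/L_1+\epsilon).$$

*Proof.* One run returns $\sum_i\alpha_ix^i\Pi_i$, where $\Pi_i$ is a product of at most $2d$ factors $1+\delta_l$ [16, Sec. 5.1]. Here $|\delta_l|\le u$, and the conditional mean of $\delta_l$ given the past is at most $v$ in magnitude. Since $dv\le u$, we have $|\mathbb E\Pi_i-1|\le3dv$. Every partial product has second moment at most $(1+2v+u^2)^{2d}<8$.

Write $\Pi_i-1$ as a telescoping sum, and split each $\delta_l$ into its conditional mean and a martingale difference. This gives
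$$\big(\mathbb E(\Pi_i-1)^2\big)^{1/2}\le\sqrt8\,\big(\sqrt{2d}\,u+2dv\big)\le10\sqrt d\,u.$$
The results of the runs therefore follow model (I), with
$$|\mu-P(x)|\le3\epsilon u|P(x)|,\qquad\sigma\le10\kappa\sqrt d\,u|P(x)|.$$
By (11), $|m-P(x)|\le5\epsilon u|P(x)|$. Hence $\sigma/g\le10.5\kappa\sqrt d$ and $L\ge L_1-7$. We may assume $L_1\ge14$. The claim now follows from Theorem 3 and from Lemma 3 with $z=P(x)$. ∎

**Remark 5.** The term $\epsilon$ is needed. Take $x=\alpha_d=1$ and all other coefficients equal to $v/2$, with $d\le2^r$. Under truncation every run returns 1, while $P(1)=1+dv/2$, so the distance is $\epsilon/2$ for every $n$. In the worst case, averaging thus needs about $\log_2d$ random bits, twice the number recommended in [5] for a single run.

## 5 Examples

The following examples are worked out exactly and show the role of each hypothesis. Here $\mathrm{fl}_{p+r}$ is truncation.

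**The order matters.** Let $n\ge4$, and let the four quarters of the input be constant, equal to $1$, $1+u$, $1+u$, and $1+2u$. Then $s=n(1+u)\in\mathbb F$. In this order, each half is rounded up or down with probability $1/2$, and $\mathbb P(\hat s\ne s)=1/4$ for every $n$. After shuffling, Theorem 1 gives $\mathbb P(\hat s\ne s)\le2/(h+3)$.

**Round to nearest can fail.** Let the inputs be i.i.d., equal to $1$ with probability $0.7$ and to $1+3u$ with probability $0.3$. Round to nearest with ties to even, and measure values in units of $u$ above 1.

After one level the value is 0 with probability $0.49$ and at least 2 otherwise. By monotonicity, lowering each 3 to 2 can only lower the result. The probabilities of $0,1,2$ then evolve by
$$p_0'=p_0^2+2p_0p_1,\qquad p_1'=p_1^2+2p_0p_2,\qquad p_2'=p_2^2+2p_1p_2 .$$
So $p_2'-p_0'=(p_2-p_0)(1+p_1)$. This difference starts positive and is bounded by 1, so $p_1\to0$. Hence $p_0p_2\to0$, and $p_2\to1$.

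Thus $\hat s/n\ge1+2u$ with probability tending to one, whereas $s/n\to1+0.9u$. The sum is unfaithful with probability tending to one. By Theorem 1, a single random bit per addition makes it faithful with probability tending to one.

**One bit is not enough across a power of two.** Let the inputs be i.i.d., equal to $1-u/2$ or $1+u$ with equal probability, and let $r=1$. The average $1+u/4$ of a mixed pair is truncated to 1. Later truncations can only lower the mean, so $\mathbb E\hat s/n\le\mu-u/8$.

All values lie in an interval of length $3u/2$. Therefore $d_{\rm TV}(\hat s/n,\mathrm{SR}_p(\mu))\ge1/12$ for every $n\ge2$. With $r=2$ there is no bias, and this distance tends to zero by Theorem 3.

**The bias bound has the right order when $\sigma\le\mu$.** Let the inputs be i.i.d., equal to $v/2$ with probability $t\le1/2$ and to 1 otherwise. At the first level, a mixed pair loses its small entry. Hence
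$$\mu-\mathbb E\hat s/n\ge t(1-t)v/2\ge v\sigma^2/(4\mu),$$
which matches (11) up to a constant factor.

## 6 Conclusion

We studied pairwise summation under limited-precision SR, with $p\ge8$ and $r\ge2$, on i.i.d. or shuffled inputs. The bias is governed by the spread of the data and does not grow with the height of the tree. When the expected result is nonzero and $n$ is large compared with the spread, the result is distributed almost as one stochastic rounding of its expectation. When in addition the bias is small, the $n-1$ roundings of the algorithm together behave like a single stochastic rounding of the exact sum, which is the best that an unbiased method can achieve.

The limit theorem does not cover centred data. It would also be useful to extend it to $p<8$, and to obtain constants as small as those of Theorem 1 for inputs that span many binades.
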